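# An optimal spectral estimate for the semidefinite bound on mixing rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kahale showed that the best bound μ on the relaxation time τ of a reversible Markov chain obtainable from multicommodity flows and length functions satisfies $\mu=O(\tau\log^2 n)$, where $n$ is the number of states. We replace this estimate by one that uses the whole spectrum. For every irreducible reversible chain with eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}$, we prove that
$$\mu\le C\sum_{k=1}^{n-1}\frac{\log(k+1)}{k}\,\tau_k,\qquad \tau_k=\frac1{1-\lambda_k},$$
where $C$ is universal. Kahale's theorem follows from $\tau_k\le\tau$, and the loss is bounded whenever $\tau_k/\tau$ decays like $(\log k)^{-2-\epsilon}$. The estimate is optimal in the following sense: for every non-increasing sequence of upper bounds on the $\tau_k$, all at least 4, it gives the largest possible value of μ up to a universal factor.

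## 1 Introduction

Consider an irreducible Markov chain $P$ on a set $V$ of $n\ge2$ states, reversible with respect to π, and put $Q(x,y)=\pi(x)P(x,y)$. Write $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}$ for its eigenvalues, $\tau_k=1/(1-\lambda_k)$, and $\tau=\tau_1$. Let $E$ be the set of *undirected* edges $\{x,y\}$ with $x\ne y$ and $Q(x,y)>0$. All logarithms are natural.

Diaconis and Stroock [4] and Sinclair [17] bounded τ by routing a path, or a unit flow, between each pair of states. Kahale [9] optimized this method over all flows and all edge lengths. He proved that the resulting bound $\mu\ge\tau$ can be computed by semidefinite programming, and that
$$\mu=\max_{l}\ \frac{\sum_{x,y}\pi(x)\pi(y)\,\mathrm{dist}_l(x,y)^2}{2\sum_{e\in E}Q(e)\,l(e)^2}.\tag{1}$$
Here $l$ ranges over the non-zero functions $E\to[0,\infty)$ and $\mathrm{dist}_l$ is the shortest-path distance [9, Theorem 4.2]. Using Bourgain's embedding theorem [3, 11], he deduced that $\mu=O(\tau\log^2n)$, which is tight for expanders [9, Theorem 4.4 and Section 4.1]. We prove the following stronger estimate.

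**Theorem 1.1** *There is a universal constant $C$ such that every irreducible reversible chain on $n\ge 2$ states satisfies*
$$\mu\le C\sum_{k=1}^{n-1}\frac{\log(k+1)}{k}\,\tau_k .$$

**Theorem 1.2** *There is a universal constant $c>0$ with the following property. For all $n\ge2$ and all $\bar\tau_1\ge\dots\ge\bar\tau_{n-1}\ge4$, some irreducible reversible chain on $n$ states has $\tau_k\le\bar\tau_k$ for every $k$, and*
$$\mu\ge c\sum_{k=1}^{n-1}\frac{\log(k+1)}{k}\,\bar\tau_k .$$

Thus, in this range, no bound that is non-decreasing in the $\tau_k$ improves on Theorem 1.1 by more than a constant factor. This is a worst-case statement. An individual chain, such as the walk on a complete graph, can have a smaller μ.

By Eq. 1, $1/\mu$ is the smallest nonlinear spectral gap of the chain over all target metric spaces. The factor $\log^2n$ appears in that language in [10], and Naor [13] studies restricted targets. Biswal, Lee and Rao [2] combine flows with embeddings that lose only a constant factor when the graph excludes a fixed minor. Theorem 1.1 restricts neither the graph nor the target. Among results that use higher eigenvalues, the closest we know is the bound $O(k\tau_k\log n)$ of Oveis Gharan and Trevisan [15] on the diameter of an unweighted graph.

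Our proof moves a stationary random state until it has nearly forgotten its starting point, and bounds the distance traveled. Several of its tools are known.

- Controlling distance by entropy dissipation goes back to Otto and Villani [14]. Gurel-Gurevich, Nachmias and Sachdeva [7] use entropy dissipation to bound the length of electrical flows.
- Our cost is a variant of the action of Benamou and Brenier [1]; see Maas [12] for finite chains.
- Lemma 2.1 is an instance of the Golden–Thompson argument of Frank and Lieb [6].
- Lemma 2.4 follows Föllmer's use of entropy in both directions of time [5].

If the time scales of the chain cost $s_0,s_1,\dots$, treating them one after another gives a bound $(\sum_j\sqrt{s_j})^2$. The main new step is a recursion that treats many scales simultaneously and gives $\sum_js_j$.

Section 2 develops the tools for one scale, and Section 3 contains the recursion. Section 4 proves a heat kernel version of Theorem 1.1, then both theorems, and gives examples. Section 5 treats the Laplacian of a graph. We have not tried to obtain good constants.

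## 2 Moving a channel along a network

A *network* is a finite connected graph $(V,E)$ with positive conductances $Q(e)$ and a positive probability vector π. No relation between $Q$ and π is required. Sums over $(x,y)$ that involve $Q$ run over both orientations of each edge. Put
$$\mathcal E(f)=\sum_{\{x,y\}\in E}Q(x,y)(f(x)-f(y))^2 .$$
We write $H$ for Shannon entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

A *channel* is a finite family $p=(p_\omega)$ of positive functions on $V$ whose sum is 1. It defines a random state $X$ and a random *label* Ω, with joint law $\pi(x)p_\omega(x)$. For $e=\{x,y\}$, let $\theta_\omega(e)=p_\omega(x)+p_\omega(y)$. Define
$$I(p)=I(\Omega;X),\qquad F(p)=\sum_\omega\sum_{e=\{x,y\}}Q(e)\frac{(p_\omega(x)-p_\omega(y))^2}{\theta_\omega(e)} .$$
Note that $\sum_\omega\mathcal E(\sqrt{p_\omega})\le F(p)$.

A channel $q=(q_{\omega w})$ *refines* $p$ if $\sum_wq_{\omega w}=p_\omega$. Its label is a pair $(\Omega,W)$, and we set $I(q\mid p)=I(W;X\mid\Omega)$.

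For the network of a chain $P$, let $L=\mathrm{Id}-P$, and let
$$h_t(x)=\frac{e^{-tL}(x,x)}{\pi(x)},\qquad N(t)=\sum_x\pi(x)\log h_t(x).\tag{2}$$
By the spectral theorem, $N$ is continuous, non-negative, non-increasing and integrable on $[0,\infty)$. Also $N(0)=H(\pi)$.

**Lemma 2.1** *On the network of a chain, every channel satisfies $I(p)\le N(t)+t\sum_\omega\mathcal E(\sqrt{p_\omega})$ for all $t\ge0$.*

**Proof** Let $\sigma=p_\omega/\Pr(\Omega=\omega)$, so that $\sqrt\sigma$ is a unit vector of $L^2(\pi)$. Let $D$ be multiplication by $\log(\sigma/h_t)$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for self-adjoint $A,B$. Hence
$$\langle\sqrt\sigma,(D-tL)\sqrt\sigma\rangle_\pi\le\log\operatorname{tr}e^{D-tL}\le\log\operatorname{tr}(e^De^{-tL})=\log\sum_x\pi(x)\sigma(x)=0 .$$
This says that $\sum\pi\sigma\log\sigma\le\sum\pi\sigma\log h_t+t\,\mathcal E(\sqrt\sigma)$. Multiply by $\Pr(\Omega=\omega)$ and sum over ω. ■

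The rest of this section applies to any network.

**Lemma 2.2** *If $q_{\omega w}=p_\omega u_{\omega w}$ refines $p$, then*
$$F(q)\le F(p)+2\sum_{\omega,w}\sum_{e=\{x,y\}}Q(e)\,\theta_\omega(e)\Big(\sqrt{u_{\omega w}(x)}-\sqrt{u_{\omega w}(y)}\Big)^2 .$$

**Proof** Fix ω and $e$. Write $a=p_\omega(x)$, $b=p_\omega(y)$, $u=u_{\omega w}(x)$ and $u'=u_{\omega w}(y)$. Both $u$ and $u'$ sum to 1 over $w$, so
$$\sum_w\frac{(au-bu')^2}{au+bu'}-\frac{(a-b)^2}{a+b}=\sum_w(au+bu')\Big(\frac{au-bu'}{au+bu'}-\frac{a-b}{a+b}\Big)^2=\sum_w\frac{4a^2b^2(u-u')^2}{(a+b)^2(au+bu')} .$$
We have $4ab\le(a+b)^2$ and $au+bu'\ge ab(u+u')/(a+b)$. Each term is therefore at most
$$(a+b)\frac{(u-u')^2}{u+u'}\le2(a+b)(\sqrt u-\sqrt{u'})^2.\qquad ■$$

A *motion* $p$ on $[\alpha,\beta]$ consists of channels $p^s$ with a fixed set of labels, continuous in $s$, together with *currents* $J^s_\omega(x,y)=-J^s_\omega(y,x)$ on the edges. The currents are bounded and piecewise continuous in $s$, and
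$$\pi(y)\,\partial_sp^s_\omega(y)=\sum_xQ(x,y)J^s_\omega(x,y).\tag{3}$$
Differential identities are understood to hold at all but finitely many times, and we often omit $s$. Summing Eq. 3 over $y$ shows that the law of the label does not change with time. A motion *refines* $p$ if summing its channels and currents over the extra label gives those of $p$.

Fix $K>0$, and let
$$\varphi(v)=\max_{|z|\le K}\,(zv-z^2/2).\tag{4}$$
This function is even and convex, and it is affine on $[K,\infty)$. Its derivative is 1-Lipschitz and bounded in absolute value by $K$. The *action* and the *roughness* of a motion are
$$A(p)=\int_\alpha^\beta\sum_{\omega,e}Q(e)\,\theta_\omega(e)\,\varphi\Big(\frac{J_\omega(e)}{\theta_\omega(e)}\Big)ds,\qquad\Phi(p)=\int_\alpha^\beta F(p^s)\,ds .$$
Both are additive under concatenation. Both are invariant under time reversal, which changes the sign of $J$. Neither increases when a label is summed out, because their summands are convex and positively homogeneous in $(p_\omega,J_\omega)$.

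Given a motion $p$ and $\nu>0$, put
$$\rho_\omega(x)=\pi(x)p_\omega(x),\qquad f_\omega(x,y)=\max(J_\omega(x,y),0)+\nu\,\theta_\omega(\{x,y\}).$$
The *ν-process* of $p$ is defined as follows. Draw $(X_\alpha,\Omega)$ from $p^\alpha$. Given $\Omega=\omega$, let $X_s$ jump from $x$ to a neighbor $y$ at rate $Q(x,y)f_\omega(x,y)/\rho_\omega(x)$.

Since $f_\omega(x,y)-f_\omega(y,x)=J_\omega(x,y)$, the pair $(X_s,\Omega)$ has the law defined by $p^s$ at every time. All transition probabilities over intervals of positive length are positive. The time reversal of the process is the ν-process of the reversed motion.

Conditionally on $\Omega=\omega$, let
$$\kappa^-(x|y)=\Pr(X_\alpha=x\mid X_s=y),\qquad\kappa^+(z|y)=\Pr(X_\beta=z\mid X_s=y).$$
Omitting ω, the Kolmogorov equations read
$$\partial_s\big[\rho(y)\kappa^-(x|y)\big]=\sum_{y'}Q(y,y')\big[f(y',y)\kappa^-(x|y')-f(y,y')\kappa^-(x|y)\big],\tag{5}$$
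$$\rho(y)\,\partial_s\kappa^+(z|y)=-\sum_{y'}Q(y,y')f(y,y')\big[\kappa^+(z|y')-\kappa^+(z|y)\big].\tag{6}$$
We also use the jointly convex function $\eta(a,b)=a\log(a/b)-a+b$, which satisfies $\eta(a,b)\ge(\sqrt a-\sqrt b)^2$.

**Lemma 2.3** *For the ν-process, let $M(s)=I(X_\alpha;X_s\mid\Omega)$. For $s>\alpha$, let $q^s$ be the channel with state $X_s$ and label $(\Omega,X_\alpha)$. Then $M$ is continuous and non-increasing, and $F(q^s)\le F(p^s)-M'(s)/\nu$.*

**Proof** Up to an additive constant, $M(s)=\sum_{\omega,x,y}\rho(y)\kappa^-(x|y)\log\kappa^-(x|y)$. By Eqs. 3 and 5,
$$-M'(s)=\sum_{\omega,x}\sum_{(y,y')}Q(y,y')f(y,y')\,\eta\big(\kappa^-(x|y),\kappa^-(x|y')\big).$$
Each edge occurs twice in this sum, and $f\ge\nu\theta$. Apply Lemma 2.2 with $u_{\omega x}=\kappa^-(x|\cdot)$. ■

The next lemma carries an extra label along a motion. The extra action does not depend on the action already present.

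**Lemma 2.4** *Consider the ν-process of $p$, where $\nu\ge K$. Let $W$ be a random variable with finitely many values, such that all the probabilities*
$$G_{\omega w}(x,z)=\Pr(W=w\mid\Omega=\omega,\,X_\alpha=x,\,X_\beta=z)$$
*are positive. Let $I_0=I(W;X_\alpha,X_\beta\mid\Omega)$. Then $p$ has a refinement $q$ whose initial and final channels define the laws of $(X_\alpha,\Omega,W)$ and $(X_\beta,\Omega,W)$, and*
$$A(q)\le A(p)+240\,\nu I_0,\qquad\Phi(q)\le\Phi(p)+4I_0/\nu .$$

**Proof** Omitting ω and $w$, define
$$\chi(x,y)=\sum_z\kappa^+(z|y)G(x,z),\qquad g(y,y')=\sum_x\kappa^-(x|y)\chi(x,y'),\qquad u(y)=g(y,y).$$
These quantities are positive, and each sums to 1 over $w$. Let $q_{\omega w}=p_\omega u$, with current
$$\tilde J(y,y')=f(y,y')g(y,y')-f(y',y)g(y',y).$$
Eqs. 5 and 6 give $\partial_s[\rho(y)u(y)]=\sum_{y'}Q(y',y)\tilde J(y',y)$. So $q$ is a motion that refines $p$, and its end channels are the required ones.

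*Entropy.* Let $\Psi(s)=\sum_{\omega,w,x,y}\rho(y)\kappa^-(x|y)\chi(x,y)\log\chi(x,y)$. Then
$$\Psi(\beta)-\Psi(\alpha)=H(W\mid\Omega,X_\alpha)-H(W\mid\Omega,X_\alpha,X_\beta)\le I_0 .$$
By Eqs. 5 and 6 and the convexity of η,
$$\begin{aligned}\Psi'(s)&=\sum_{\omega,w}\sum_{(y,y')}Q(y,y')f(y,y')\sum_x\kappa^-(x|y)\,\eta\big(\chi(x,y'),\chi(x,y)\big)\\&\ge\nu\sum_{\omega,w}\sum_{(y,y')}Q(y,y')\,\theta(\{y,y'\})\Big(\sqrt{g(y,y')}-\sqrt{u(y)}\Big)^2 .\end{aligned}$$
The time integral of the last expression is thus at most $I_0$. The same argument for the reversed process gives the same bound with $g(y',y)$ in place of $g(y,y')$.

For $e=\{x,y\}$, put $g_+=g(x,y)$, $g_-=g(y,x)$ and
$$\delta=\theta(e)\sum_\pm\Big[\big(\sqrt{g_\pm}-\sqrt{u(x)}\big)^2+\big(\sqrt{g_\pm}-\sqrt{u(y)}\big)^2\Big].$$
Adding the two bounds gives
$$\int_\alpha^\beta\sum_{\omega,w,e}Q(e)\,\delta\,ds\le\frac{2I_0}{\nu} .\tag{7}$$
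Since $\theta(e)(\sqrt{u(x)}-\sqrt{u(y)})^2\le\delta$, the bound on $\Phi(q)$ follows from Lemma 2.2.

*Action.* Fix $s,\omega,e$, and orient $e=\{x,y\}$ so that $v=J(x,y)/\theta\ge0$. For each $w$, define $\bar u$ by $q_{\omega w}(x)+q_{\omega w}(y)=\theta\bar u$. Write
$$g_\pm=\bar u(1+\xi_\pm),\qquad\xi=\max(|\xi_+|,|\xi_-|),\qquad\psi=\min(\xi^2,\xi).$$
The number $\bar u$ lies between $u(x)$ and $u(y)$. Also $\min(z^2,|z|)\le6(\sqrt{1+z}-1)^2$ for $z\ge-1$. Hence
$$\theta\bar u\,\psi\le6\delta.\tag{8}$$
The argument of φ in $A(q)$ is
$$\tilde v=\frac{\tilde J(x,y)}{\theta\bar u}=(v+\nu)(1+\xi_+)-\nu(1+\xi_-).$$
Let $B=\varphi(\tilde v)-\varphi(v)-\varphi'(v)(\tilde v-v)$. We claim that $B\le20\nu^2\psi$.

If $v\le4\nu$, then $|\tilde v-v|\le6\nu\xi$. Thus $B\le\min\big(\tfrac12|\tilde v-v|^2,\,2\nu|\tilde v-v|\big)\le18\nu^2\psi$.

Suppose that $v>4\nu$. As a function of $\tilde v$, $B$ is then $2\nu$-Lipschitz and vanishes on $[\nu,\infty)$. If $\xi\le1/2$, we have $\tilde v\ge v/2-\nu\ge\nu$, so $B=0$. If $\xi>1/2$, we use $\tilde v\ge-\nu(1+\xi)$ to get $B\le2\nu^2(2+\xi)\le20\nu^2\psi$. This proves the claim.

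Finally, $\sum_w\bar u=1$ and $\sum_w\bar u\tilde v=v$, so the linear terms cancel. By Eq. 8,
$$\sum_w\theta\bar u\,\varphi(\tilde v)-\theta\varphi(v)=\sum_w\theta\bar uB\le120\nu^2\sum_w\delta .$$
The bound on $A(q)$ follows from Eq. 7. ■

## 3 Treating all scales at once

In this section we fix a network, an integer $m\ge1$, times $t_j=2^{-j}t_0>0$ and positive numbers $N_0,\dots,N_m$. We assume that
$$N_j\le N_{j+1}\le4N_j,\qquad I(p)\le N_j+t_jF(p),\qquad H(\pi)\le3N_m,\tag{9}$$
for all $0\le j<m$ and all channels $p$. We take $K=t_m$ in Eq. 4.

**Lemma 3.1** *Let $0\le b<m$. Let $p$ be a motion on an interval $[\alpha,\beta]$ of length $T$, with $\Phi(p)\le TN_b/(2t_b)$. For $\nu=200t_b/T$, the ν-process satisfies $I(X_\alpha;X_\beta\mid\Omega)\le3N_b$.*

**Proof** In the notation of Lemma 2.3, Eq. 9 gives
$$M(s)\le I(q^s)\le N_j+t_jF(p^s)-t_jM'(s)/\nu .$$
Starting at α, lay out consecutive intervals of lengths $100t_j/\nu$, for $j=m-1,m-2,\dots,b$. Their total length is less than $T$. Let $M_j$ be the value of $M$ at the end of interval $j$, and let $M_m=M(\alpha)\le H(\pi)\le3N_m$. Since $M$ is non-increasing, averaging over interval $j$ gives
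$$M_j\le N_j+\frac{\nu\,\Phi(p)}{100}+\frac{M_{j+1}}{100}\le2N_j+\frac{M_{j+1}}{100}.$$
By downward induction, $M_j\le3N_j$. Hence $M(\beta)\le M_b\le3N_b$. ■

We arrange the scales in a binary tree. Fix a positive integer ζ. For $0\le j<m$, let $r(j)$ be the largest $r$ such that $2^r$ divides $j+\zeta$. On any non-empty set of consecutive indices, $r$ has a unique maximizer.

Call a pair $0\le a<c\le m$ *admissible* if either $a=0$, or $r(a)>r(j)$ for all $a<j<c$. With $C_1=10^6$, define
$$T_{ac}=1+\sum_{i\in\{r(j)\,:\,a<j<c\}}2^{-i/2},$$
$$\Phi_{ac}=0.3\sum_{a\le j<c}\frac{N_{j+1}}{t_j}+0.2\sum_{a<j<c}\frac{N_j}{t_j},$$
$$A_{ac}=C_1\sum_{a\le j<c}t_jN_j+C_1\sum_{a<j<c}2^{r(j)/2}\,t_jN_j .$$
The first sum counts each value $i$ once, so $T_{ac}<5$. Also,
$$\Phi_{ac}\le\frac{N_c}{2}\sum_{a\le j<c}\frac1{t_j}=\frac{N_c}2\Big(\frac1{t_c}-\frac1{t_a}\Big).\tag{10}$$

**Proposition 3.2** *Let $(a,c)$ be admissible. Let $p$ be a motion on $[\alpha,\beta]$ such that*
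$$T_{ac}\le\beta-\alpha\le5,\qquad\Phi(p)\le\frac{N_a}2\Big(\frac1{t_a}-\frac1{t_0}\Big).$$
*Every refinement $q^\alpha$ of $p^\alpha$ with $I(q^\alpha\mid p^\alpha)\le3N_c$ extends to a motion $q$ that refines $p$ and satisfies*
$$I(q^\beta\mid p^\beta)\le3N_a,\qquad A(q)\le A(p)+A_{ac},\qquad\Phi(q)\le\Phi(p)+\Phi_{ac}.$$
*The same holds with the roles of the two endpoints exchanged.*

**Proof** We use induction on $c-a$. For each pair, the last assertion follows from the first by time reversal.

Suppose that $c=a+1$. Take the ν-process of $p$ with $\nu=200t_a/(\beta-\alpha)$, so that $K\le40t_a\le\nu\le200t_a$. Given the process, let $W=w$ with probability $q^\alpha_{\Omega w}(X_\alpha)/p^\alpha_\Omega(X_\alpha)$. By data processing and Lemma 3.1,
$$I(W;X_\beta\mid\Omega)\le I(X_\alpha;X_\beta\mid\Omega)\le3N_a .$$
Apply Lemma 2.4, in which $I_0=I(q^\alpha\mid p^\alpha)\le3N_{a+1}\le12N_a$. The action increases by at most $C_1t_aN_a$, and the roughness by at most $0.3N_{a+1}/t_a$.

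Now suppose that $c-a\ge2$. Let $b$ maximize $r$ over $a<b<c$, and put
$$T=2^{-r(b)/2},\qquad\gamma=\beta-T,\qquad\nu=200t_b/T .$$
The pairs $(a,b)$ and $(b,c)$ are admissible, and both $T_{ab}$ and $T_{bc}$ are at most $\gamma-\alpha$. We construct $q$ in four steps.

*Step 1: a process on $[\gamma,\beta]$.* We first check that $\Phi(p)\le TN_b/(2t_b)$. If $a=0$, then $\Phi(p)=0$. Otherwise $2^{r(b)}$ divides $b-a$, so $2^{a-b}\le T$, and
$$\Phi(p)\le\frac{N_a}{2t_a}\le2^{a-b}\frac{N_b}{2t_b}\le\frac{TN_b}{2t_b}.$$
Let $(X_s)_{\gamma\le s\le\beta}$ be the ν-process of $p$ restricted to $[\gamma,\beta]$, and let $Z=X_\beta$. The law of $(X_\gamma,\Omega,Z)$ defines a refinement $\hat p^\gamma$ of $p^\gamma$. By Lemma 3.1, $I(\hat p^\gamma\mid p^\gamma)\le3N_b$.

*Step 2: forgetting $Z$ backward in time.* Apply the induction hypothesis for $(a,b)$ on $[\alpha,\gamma]$, starting from the endpoint γ. This gives a motion $\hat p$ with label $(\Omega,Z)$ that refines $p$ on $[\alpha,\gamma]$. It satisfies $I(\hat p^\alpha\mid p^\alpha)\le3N_a$. By Eq. 10,
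$$\Phi(\hat p)\le\Phi(p)+\Phi_{ab}\le\frac{N_b}2\Big(\frac1{t_b}-\frac1{t_0}\Big).\tag{11}$$

*Step 3: forgetting $W$ forward, during the same interval.* Refine $\hat p^\alpha$ by setting
$$\hat q^\alpha_{\omega zw}=\hat p^\alpha_{\omega z}\,q^\alpha_{\omega w}/p^\alpha_\omega .$$
Under this channel, $W$ and $Z$ are independent given $(X,\Omega)$. Hence
$$I(W;Z\mid\Omega)\le I(X;Z\mid\Omega)\le3N_a,\tag{12}$$
and
$$I(\hat q^\alpha\mid\hat p^\alpha)\le I(W;X,Z\mid\Omega)=I(W;X\mid\Omega)\le3N_c .$$
By Eq. 11, the induction hypothesis for $(b,c)$ applies to the motion $\hat p$. It extends $\hat q^\alpha$ to a refinement $\hat q$ of $\hat p$ on $[\alpha,\gamma]$, with $I(\hat q^\gamma\mid\hat p^\gamma)\le3N_b$.

Define $q$ on $[\alpha,\gamma]$ by summing out the label $Z$ from $\hat q$. This motion refines $p$ and starts at the prescribed channel. On this interval, its action exceeds that of $p$ by at most $A_{ab}+A_{bc}$. Its roughness exceeds that of $p$ by at most $\Phi_{ab}+\Phi_{bc}$.

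*Step 4: moving to $Z$.* Adjoin $W$ to the process of Step 1, using the conditional probabilities
$$G_{\omega w}(x,z)=\hat q^\gamma_{\omega zw}(x)/\hat p^\gamma_{\omega z}(x).$$
Then $(X_\gamma,\Omega,X_\beta,W)$ has the law defined by $\hat q^\gamma$. The law of the label $(\Omega,Z,W)$ is constant along $\hat q$, so Eq. 12 gives $I(W;X_\beta\mid\Omega)\le3N_a$. By the chain rule,
$$I(W;X_\gamma,X_\beta\mid\Omega)=I(W;X_\beta\mid\Omega)+I(\hat q^\gamma\mid\hat p^\gamma)\le6N_b .$$
Lemma 2.4 now gives a refinement of $p$ on $[\gamma,\beta]$. Its initial channel is $\sum_z\hat q^\gamma_{\omega zw}=q^\gamma_{\omega w}$, so it continues $q$. At the final time,
$$I(q^\beta\mid p^\beta)=I(W;X_\beta\mid\Omega)\le3N_a .$$
On $[\gamma,\beta]$ the extra action is at most $1440\,\nu N_b\le C_12^{r(b)/2}t_bN_b$. The extra roughness is at most $24N_b/\nu\le0.2N_b/t_b$. Adding the bounds of Step 3 gives $A_{ac}$ and $\Phi_{ac}$. ■

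**Corollary 3.3** *Under Eq. 9, every channel $q^0$ extends to a motion $q$ on $[0,5]$ with*
$$I(q^5)\le3N_0,\qquad A(q)\le5C_1\sum_{j<m}t_jN_j .$$

**Proof** Choose ζ uniformly in $\{1,\dots,2^m\}$. For each $j<m$, we have $r(j)\le m$, and $\Pr(r(j)\ge i)=2^{-i}$ for $0\le i\le m$. The expectation of $2^{r(j)/2}$ is thus at most $\sum_{i\ge0}2^{-i/2}<4$. So some ζ gives $A_{0m}\le5C_1\sum_{j<m}t_jN_j$.

Apply Proposition 3.2 to the pair $(0,m)$ and the motion with one label and zero current. Its hypothesis on $q^0$ holds because $I(q^0)\le H(\pi)\le3N_m$. ■

## 4 Bounding μ via the spectrum

We return to a chain $P$, with $N(t)$ as in Eq. 2.

**Theorem 4.1** *There is a universal constant $C$ such that every irreducible reversible chain on at least two states satisfies*
$$\mu\le C\Big(\tau+\int_0^\infty N(t)\,dt\Big).$$

**Proof** Let $S=\tau+\int_0^\infty N(t)\,dt$. Fix $l$ with $\sum_eQ(e)l(e)^2=1$, and write $d=\mathrm{dist}_l$. By Eq. 1, it suffices to show that $d^2$ has mean $O(S)$ under $\pi\otimes\pi$.

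*The scales.* For $j\ge0$, put
$$t_j=2^{-j}S,\qquad N_j=\sum_{i\ge0}4^{-i}\big(1+N(t_{j+i})\big).$$
Then $1+N(t_j)\le N_j\le N_{j+1}\le4N_j$. Since $N$ is non-increasing, $N(t_i)\le S/t_i=2^i$, and so $N_0\le4$. Similarly $t_iN(t_i)\le2\int_{t_{i+1}}^{t_i}N(t)\,dt$, which gives
$$\sum_{j\ge0}t_jN_j\le2\sum_{i\ge0}t_i\big(1+N(t_i)\big)\le8S.\tag{13}$$
By continuity of $N$ at 0, we can fix $m\ge1$ with $3N(t_m)\ge H(\pi)$.

*The network.* Fix an integer $R\ge2$ such that $\sqrt S\,l(e)/R\le t_m$ for all $e$. Replace each edge $e$ by a path of $R$ edges, each with conductance $Q'=RQ(e)$ and length $l'=l(e)/R$. Then $\sum Q'l'^2=1$. Distances between old vertices are unchanged, and we keep the notation $d$ for the new distance.

Let $\pi'=(1-\epsilon)\pi$ on $V$, and spread the remaining mass ε evenly over the new vertices. We verify Eq. 9 for this network when ε is small.

For $X\sim\pi'$, let $Y=X$ if $X$ is a new vertex, and let $Y$ be a fixed extra symbol otherwise. For small ε we have $H(Y)\le1$. Thus $H(\pi')\le1+H(\pi)\le3N_m$. For a channel $p$ on the new network, conditioning on $Y$ and applying Lemma 2.1 on the old network gives
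$$I(p)\le1+I(p|_V)\le1+N(t_j)+t_j\sum_\omega\mathcal E\big(\sqrt{p_\omega}\,|_V\big)\le N_j+t_jF(p).$$
The last step uses the Cauchy–Schwarz inequality along each path: the energy of a function on the new network is at least the energy of its restriction to $V$.

*The motion.* Take the vertices $w$ of the new network as labels, and let
$$q^0_w(x)=(1-\epsilon)\mathbf 1_{x=w}+\epsilon\pi'(w).$$
The label $W$ has law $\pi'$. Corollary 3.3 and Eq. 13 give a motion $q$ with $I(q^5)\le12$ and $A(q)\le40C_1S$.

Let $D(s)$ be the mean of $d(W,X)$ under $q^s$. By Eq. 3 and the triangle inequality,
$$D'(s)\le\sum_{w,e}Q'(e)\,l'(e)\,|J_w(e)| .$$
Since $\sqrt S\,l'(e)\le t_m=K$, Eq. 4 gives
$$\sqrt S\,l'(e)\,|J_w(e)|\le\theta_w(e)\,\varphi\Big(\frac{J_w(e)}{\theta_w(e)}\Big)+\frac S2\,\theta_w(e)\,l'(e)^2 .$$
As $\sum_w\theta_w(e)=2$, integration yields $\sqrt S\,(D(5)-D(0))\le A(q)+5S$. Moreover $D(0)\le\epsilon\max d\le\sqrt S$ for small ε. Hence $D(5)\le C_2\sqrt S$, where $C_2=40C_1+6$.

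*Independent states.* Let $\mathcal B$ be the set of pairs at distance at most $2C_2\sqrt S$. Under $q^5$, the pair $(W,X)$ lies in $\mathcal B$ with probability at least $1/2$. Its law has relative entropy $I(q^5)\le12$ with respect to $\pi'\otimes\pi'$. Data processing for the indicator of $\mathcal B$ gives
$$\frac12\log\frac1{(\pi'\otimes\pi')(\mathcal B)}\le12+\log2<13 .$$
Letting $\epsilon\to0$ with $R$ fixed, we get $(\pi\otimes\pi)(\mathcal B)\ge e^{-26}$.

On the original chain, $\mathcal E(d(x,\cdot))\le1$ for each $x$. The Poincaré inequality in each of the two variables therefore gives $\mathrm{Var}_{\pi\otimes\pi}(d)\le2\tau\le2S$. By Chebyshev's inequality, the mean of $d$ is at most $2C_2\sqrt S+e^{13}\sqrt{2S}$. So the mean of $d^2$ is $O(S)$. ■

**Proof of Theorem 1.1** Let $Z_k(t)=1+\sum_{i=1}^ke^{-t/\tau_i}$. By Jensen's inequality,
$$N(t)\le\log\operatorname{tr}e^{-tL}=\sum_{k=1}^{n-1}\log\frac{Z_k(t)}{Z_{k-1}(t)} .$$
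Put $z=e^{-t/\tau_k}$. Then $Z_{k-1}\ge1+(k-1)z\ge(1+kz)/2$, so the $k$th term is at most $2z/(1+kz)$. Integrating with $|dt|=\tau_k\,dz/z$, we obtain
$$\int_0^\infty N(t)\,dt\le2\sum_{k=1}^{n-1}\frac{\log(k+1)}k\,\tau_k.\tag{14}$$
The right-hand side is also at least τ. Apply Theorem 4.1. ■

**Corollary 4.2** *Every irreducible reversible chain satisfies, for all $1\le k<n$ and all real $p\ge1$,*
$$\mu=O\big(\tau\log^2(k+1)+\tau_k\log^2n\big),\qquad\mu=O\Big(p^2\big(\textstyle\sum_i\tau_i^p\big)^{1/p}\Big),$$
*with universal implied constants.*

**Proof** For the first bound, split the sum in Theorem 1.1 at $k$. For the second, use $\tau_k\le k^{-1/p}(\sum_i\tau_i^p)^{1/p}$ and $\sum_kk^{-1-1/p}\log(k+1)=O(p^2)$. ■

Kahale's estimate is the case $k=1$ of the first bound.

### 4.1 Sharpness

We use the following standard fact. There is a constant $d_0$ such that, for every $j\ge0$, some regular multigraph $G_j$ on $2^{2^j}$ vertices has degree at most $d_0$ and a random walk $P_j$ with $\lambda_1\le1/2$. For $j=0$, take a single edge. For $j\ge1$, take a fixed power of a Margulis–Gabber–Galil graph; these exist on every square number of vertices [8, Section 8]. A ball of radius $r$ in $G_j$ has at most $(d_0+1)^r$ vertices. Hence the mean distance in $G_j$ is at least $c_02^j$, for a universal $c_0>0$.

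**Proof of Theorem 1.2** Let $n_j=\prod_{i\le j}2^{2^i}=2^{2^{j+1}-1}$, and let $h$ be the largest index with $n_h\le n$. Put $U_j=\bar\tau_{n_j-1}$ for $0\le j\le h$. Grouping the indices $k$ with $n_j-1\le k<n_{j+1}-1$ shows that
$$\sum_{k=1}^{n-1}\frac{\log(k+1)}k\,\bar\tau_k=O\Big(\sum_{j\le h}4^jU_j\Big).\tag{15}$$
Let $\mathcal J$ consist of $h$ and of all $j<h$ with $U_{j+1}\le U_j/2$. Every other $j<h$ has $4^jU_j<\frac12\,4^{j+1}U_{j+1}$. Hence
$$\Sigma:=\sum_{j\in\mathcal J}4^jU_j\ge\frac12\sum_{j\le h}4^jU_j.\tag{16}$$
The weights $w_j=2/U_j$ at least double from one element of $\mathcal J$ to the next. Therefore $\sum_{j\in\mathcal J}w_j\le4/U_h\le1$.

Define a chain $P'$ on $\prod_{j\in\mathcal J}G_j$. With probability $w_j$ it updates coordinate $j$ according to $P_j$, and with the remaining probability it stays put. This chain is irreducible and symmetric, and it has at most $n_h$ states.

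We claim that, for $1\le k<n$, the operator $\mathrm{Id}-P'$ has at most $k$ eigenvalues below $1/\bar\tau_k$. This is clear if $k\ge n_h$. Otherwise, let $j$ be the least element of $\mathcal J$ with $k<n_j$. The functions of the coordinates $i\in\mathcal J$ with $i<j$ form an invariant subspace of dimension at most $k$. On its orthogonal complement, every eigenvalue is at least $w_j/2=1/U_j\ge1/\bar\tau_k$. The claim follows.

Give length $2^jU_j$ to the edges that change coordinate $j$. The denominator in Eq. 1 is at most $\sum_{j\in\mathcal J}w_j4^jU_j^2=2\Sigma$. The mean distance is at least $c_0\Sigma$. Thus $\mu(P')\ge c_0^2\Sigma/2$.

To obtain exactly $n$ states, let $g$ map an $n$-element set onto the states of $P'$, and put
$$P(x,y)=\frac{P'(g(x),g(y))}{|g^{-1}(g(y))|}.$$
This chain is irreducible and reversible. Its eigenvalues are those of $P'$ together with zeros, so the claim gives $\tau_k\le\bar\tau_k$ for all $k$.

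Pull the lengths back by $g$, giving length zero to edges inside a fiber. This preserves the denominator in Eq. 1 and does not decrease the numerator. So $\mu(P)\ge c_0^2\Sigma/2$, and Eqs. 15 and 16 complete the proof. ■

**Corollary 4.3** *Let $a_1\ge a_2\ge\dots$ be positive. There is a constant $C_a$ such that $\mu\le C_a\max_k(\tau_k/a_k)$ for all irreducible reversible chains if and only if $\sum_ka_k\log(k+1)/k<\infty$.*

**Proof** Sufficiency follows from Theorem 1.1. For necessity, apply Theorem 1.2 with $\bar\tau_k=4a_k/a_{n-1}$, and let $n\to\infty$. ■

For $a_k$ of order $(\log k)^{-2}(\log\log k)^{-\alpha}$, the condition holds exactly when $\alpha>1$.

### 4.2 Examples

**Chains with few slow modes.** Suppose that $\tau_k\le\tau/\log^2n$ for some $k$. Corollary 4.2 gives $\mu=O(\tau\log^2(k+1))$. The loss of the flow method then depends on the number of slow modes, and not on the number of states.

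**Polynomial decay.** Suppose that $\tau_k\le M\tau k^{-1/p}$ for all $k$, where $p\ge1$. Theorem 1.1 gives $\mu=O(Mp^2\tau)$, with no assumption on the geometry of the graph.

**Discrete torus.** For the walk on $(\mathbb Z/a\mathbb Z)^d$ with $a\ge3$, we have $\tau=\Theta(da^2)$. The estimate $O(\tau\log^2n)$ gives $\mu=O(d^3a^2\log^2a)$. On one cycle, $\tau_k=O(a^2/k^2)$, so $\int N_{\rm cycle}=O(a^2)$ by Eq. 14. On the torus, $N(t)=d\,N_{\rm cycle}(t/d)$, and Theorem 4.1 gives $\mu=O(d^2a^2)$. This is the correct order, as Eq. 1 with unit lengths shows.

## 5 The Laplacian of a graph

Let $G$ be a connected simple graph on $n\ge2$ vertices. Let Δ be its Laplacian, with eigenvalues $0=\gamma_0<\gamma_1\le\dots\le\gamma_{n-1}$. The best flow bound on $1/\gamma_1$ is, by [9, Section 5],
$$\mu_{lap}=\max_l\frac{\sum_{x,y}\mathrm{dist}_l(x,y)^2}{2n\sum_{e\in E}l(e)^2}.$$
The chain $P=\mathrm{Id}-\Delta/n$ has $\mu=n\mu_{lap}$ and $\tau_k=n/\gamma_k$. Theorem 1.1 therefore gives
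$$\mu_{lap}\le C\sum_{k=1}^{n-1}\frac{\log(k+1)}{k\,\gamma_k}.$$
In particular, if $\bar d$ is the average degree, unit lengths give
$$\frac1{n^2}\sum_{x,y}\mathrm{dist}(x,y)^2\le C\,\bar d\,\sum_{k=1}^{n-1}\frac{\log(k+1)}{k\,\gamma_k}.$$
This is a whole-spectrum counterpart of the classical bounds on mean distance in terms of $\gamma_1$ and $\log n$; see Mohar [16].
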